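# Regenerator Location for a Single Demand: Link Capacities and Extra Optical Reach

Claude

*Autonomous unpublished manuscript*

**Abstract.** A light-path that detours to a regenerator can traverse a fiber link more than once, so even a single demand competes with itself for bandwidth. We ask how much extra optical reach overcomes this difficulty. Let $\Delta^1$ be the longest reach, and let $S$ be the size of a single-demand instance with all its feasible path-segments listed. If every reach is extended by $\Delta^1$, we find in time $S^{O(\log S)}$ a light-path that respects all capacities and costs no more than the original optimum. With any fixed smaller fraction of $\Delta^1$, the task is NP-hard in undirected networks with two modulation levels and in directed networks with one. For directed networks, the running time cannot be reduced to $S^{o(\log S/\log\log S)}$ under the exponential time hypothesis. Finally, for undirected networks with a given set $R$ of regenerator sites, a feasible demand can be routed with extra reach $O(\Delta^1\log|R|)$ in polynomial time, without listing the path-segments.

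**Keywords:** flexible optical networks; regenerator location; path-segments; resource augmentation; quasi-polynomial time

## 1. Introduction

An optical signal must be regenerated before it exceeds its optical reach. Regenerator sites are expensive and therefore sparse, and a signal may have to leave its direct route to visit one. The resulting light-path can use the same fiber several times, occupying new spectrum each time. This matters when a connection is added to a network whose links are almost full.

Yıldız and Karaşan (2017) capture these features in the regenerator location problem in flexible optical networks (RLP-FON). They build light-paths from regeneration-free *path-segments*, each with its own modulation level. Their formulation allows nonsimple light-paths and charges every traversal against the link capacity. Their Theorem 3 states that one demand can be handled in polynomial time by a shortest path computation in a closure graph. That computation checks capacity for each path-segment separately, and we show in Section 2.1 that the combined light-path can overload a link. The single-demand case is in fact NP-hard. We therefore ask: *how much extra reach does an algorithm need in order to match the optimal cost while respecting every capacity?*

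Without capacities, a shortest path in the closure graph of Chen et al. (2009) does solve the problem. Repeated links and nodes are a known source of difficulty. Bandyopadhyay et al. (2009) give an integer program and a heuristic for setting up one light-path in a partly occupied network. Kuipers et al. (2010) show that finding a loopless path through regenerators is NP-complete. Li et al. (1990) approximate the longer of two disjoint paths within a factor of two, which in undirected networks corresponds to a light-path with one regeneration. We know of no earlier guarantee on the reach for an arbitrary number of regenerations.

We measure extra reach in multiples $\theta$ of the longest reach $\Delta^1$. In the first three results below, the feasible path-segments are part of the input, as they are in the path-segment formulation, and $S$ is the resulting input size. For a single demand, we:

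- Give an $S^{O(\log S)}$ algorithm for $\theta=1$ that loses nothing in cost or capacity (Theorem 1). With one modulation level, this amounts to doubling the reach.
- Show that $\theta=1$ is a threshold. Every fixed $\theta<1$ is NP-hard in undirected networks with two modulation levels (Theorem 2) and in directed networks with one (Theorem 3).
- Show that in directed networks the exponent is optimal up to a factor $O(\log\log S)$ for every fixed $1\le\theta<2$, assuming the exponential time hypothesis (Theorem 3).
- Give an algorithm for undirected networks that is polynomial in the network size and routes the demand through given sites $R$ with $\theta=O(\log|R|)$. This algorithm does not minimize cost (Theorem 4).

Several of our tools have classical origins. The recursion in Theorem 1 halves a path, as in Savitch (1970) and Chekuri and Pál (2005). The reductions use variable lanes in the style of Even et al. (1976). Grouping variables to obtain a quasi-polynomial lower bound is familiar from, for example, Aaronson et al. (2014). The contractions in Theorem 4 are inspired by Edmonds (1965).

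## 2. Mathematical Model

This section defines the problem and presents the main algorithm.

### 2.1. Problem Definition and Notation

Let $G=(N,E)$ be a network with $n$ nodes and one demand from $s$ to $t$. Link $e$ has length $l(e)\ge0$ and $C(e)$ available slots. In an *undirected* network, the model of Yıldız and Karaşan (2017), both directions share these slots. In a *directed* network, each link is an arc with its own capacity.

Modulation level $m\in\{1,\dots,\mu\}$ has reach $\Delta^m$ and occupies $v(m)\ge1$ slots, where $\Delta^1\ge\dots\ge\Delta^\mu$. A *path-segment* $p$ is a simple path from $s(p)$ to $t(p)$ together with a level $m(p)$. It is *$\theta$-feasible* if
$$l(p)\le\Delta^{m(p)}+\theta\Delta^1 .$$
Let $\mathcal P$ be the set of $0$-feasible path-segments, and let $S$ be the encoding length of the instance together with $\mathcal P$. The set $\mathcal P$ can be exponentially large, but it is small in the two reference networks of Yıldız and Karaşan (2017), where fewer than 15 paths per node pair are within reach.

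A *light-path* is a sequence of path-segments, each starting where its predecessor ends. It is $\theta$-feasible if all its segments are. Its *load* on link $e$ is the sum of $v(m(p))$ over its segments $p$ that contain $e$. It is *admissible* if its load is at most $C$ on every link.

Regeneration at node $i\ne t$ costs $w_i=h_i+\eta\in[0,\infty]$, the placement cost plus the usage cost, and we put $w_t=0$. The cost of a light-path is $\sum_p w_{t(p)}$. The nodes of finite cost, together with $s$, are called *sites*. Let OPT be the least cost of an admissible $0$-feasible light-path from $s$ to $t$. Deleting a closed run of segments increases neither load nor cost. Thus some optimal light-path regenerates at distinct nodes and has fewer than $n$ segments, and OPT is the optimal value of RLP-FON.

**Definition 1.** *Single-demand problem with extra reach $\theta$, denoted* $\mathrm{SD}(\theta)$: Given an instance with $\mathrm{OPT}<\infty$, find an admissible $\theta$-feasible light-path from $s$ to $t$ of cost at most OPT.

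**Example 1.** Join a node $u$ to $s$ and to $t$ by links of length 2, and to a node $r$ by a link of length 1. Take one modulation level of reach 3, give each link room for one segment, and let $w_r=1$ and $w_u=2$. The closure graph, which joins nodes that are within reach of each other, has the path $s,r,t$ of cost 1. This path uses the link $\{u,r\}$ twice. The true optimum is 2.

The closure graph argument remains valid in an undirected network with one modulation level if every usable link has room for two segments. To see this, take a cheapest closure path $r_0,r_1,\dots$ with the fewest segments. If segments $i$ and $j\ge i+2$ met, the distances from $r_{i-1}$ to $r_{j-1}$ and from $r_i$ to $r_j$ would sum to at most $2\Delta^1$, giving a shortcut. Hence no link is used more than twice.

### 2.2. Solution Approach

Two segments that meet can be *spliced* by following the first to a common node and the second from there. The difficulty is that a spliced segment may conflict with a third segment, and repeated splicing can create arbitrarily long segments. We prevent this by choosing one extremal splice across the middle of the light-path, which makes the two remaining parts independent.

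A subproblem consists of nodes $x,y$, lists $L_1,\dots,L_k\subseteq\mathcal P$, and a capacity vector $C$. An *exact solution* is a light-path $(p_1,\dots,p_k)$ from $x$ to $y$ with $p_i\in L_i$ and load at most $C$. Segments that end at a node of infinite cost are discarded beforehand. Labels $f$ and $g$ that the algorithm does not set are infinite.

**Algorithm 1** (Splice)

**Input:** $\langle x,y,L_1,\dots,L_k,C\rangle$
**Output:** a light-path from $x$ to $y$, or failure

1. If $k\le1$, return an exact solution, or fail if there is none. For $k=0$, the empty light-path is an exact solution when $x=y$. If $k\ge2$, set $q=\lceil k/2\rceil$.
2. For $i=1,\dots,q$ in this order, and each $a\in L_i$ with $\mathrm{load}(a)\le C$:
   - Let $\lambda$ range over $0$ and the finite labels $f(i',a')$ with $i'<i$.
   - For each $\lambda$, call Splice from $x$ to $s(a)$, with capacities $C-\mathrm{load}(a)$ and lists $\{a'\in L_{i'}:f(i',a')\le\lambda\}$ for $i'=1,\dots,i-1$.
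   - Let $f(i,a)$ be the least value of $\max\{\lambda,\mathrm{cost}(P)\}$ over the returned light-paths $P$. Store a minimizer $P(i,a)$.
3. For $j=k,\dots,q+1$ in this order, and each $b\in L_j$ with $\mathrm{load}(b)\le C$:
   - Let $\lambda$ range over $0$ and the finite labels $g(j',b')$ with $j'>j$.
   - For each $\lambda$, call Splice from $t(b)$ to $y$, with capacities $C-\mathrm{load}(b)$ and lists $\{b'\in L_{j'}:g(j',b')\le\lambda\}$ for $j'=j+1,\dots,k$.
   - Let $g(j,b)$ be the least value of $\max\{\lambda,w_{t(b)}+\mathrm{cost}(Q)\}$ over the returned light-paths $Q$. Store a minimizer $Q(j,b)$.
4. Consider the pairs $(i,a),(j,b)$ with finite labels such that $a$ and $b$ share a node. Fail if there is none. Otherwise choose a pair that minimizes $f(i,a)+g(j,b)$ and, subject to this, maximizes $j-i$.
5. Let $z$ be the first node of $a$ that lies on $b$. Let $p$ follow $a$ up to $z$ and then $b$ to its end. Give $p$ whichever of $m(a),m(b)$ occupies fewer slots. Return $P(i,a),\,p,\,Q(j,b)$, omitting $p$ if it has no link.

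**Lemma 1.** *(a) Any light-path returned by Algorithm 1 is $1$-feasible, has load at most $C$, and uses only links of members of the input lists. (b) If an exact solution exists, the algorithm returns a light-path of no greater cost.*

**Proof.** We use induction on $k$. The case $k\le1$ is clear.

(a) By the choice of $z$, the path $p$ is simple. Its length is at most $\Delta^{m(a)}+\Delta^{m(b)}\le\Delta^{m(p)}+\Delta^1$. Only the load remains to be checked.

Cut the output at the splice point into a left part and a right part. The left part has load at most $\mathrm{load}(P(i,a))+\mathrm{load}(a)\le C$, and the same bound holds for the right part. It suffices to show that the two parts share no link.

By induction, every link of $P(i,a)$ lies on some $a'\in L_{i'}$ with $i'<i$ and $f(i',a')\le f(i,a)$. Likewise, every link of $Q(j,b)$ lies on some $b'\in L_{j'}$ with $j'>j$ and $g(j',b')\le g(j,b)$. The two halves of $p$ share no link. A link common to both parts would therefore give a pair in Step 4 whose label sum is no larger and whose index difference is strictly larger. This contradicts the choice made there.

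(b) Let $(p_1,\dots,p_k)$ be an exact solution, and let $W_i$ be the cost of its first $i$ segments. We claim that $f(i,p_i)\le W_{i-1}$ for $i\le q$. Assume this for smaller indices, and let $\lambda$ be the largest of $0$ and the labels $f(i',p_{i'})$ with $i'<i$. Then $\lambda\le W_{i-1}$, and $(p_1,\dots,p_{i-1})$ is an exact solution of the call made for $p_i$ and $\lambda$. That call returns a light-path of cost at most $W_{i-1}$, which proves the claim.

Symmetrically, $g(j,p_j)\le W_k-W_{j-1}$ for $j>q$. The segments $p_q$ and $p_{q+1}$ share a node, and their labels sum to at most $W_k$. Hence Step 4 succeeds, and the output costs at most $f(i,a)+g(j,b)\le W_k$. □

**Theorem 1.** *In undirected and directed networks, with any number of modulation levels and with $\mathcal P$ listed in the input, $\mathrm{SD}(1)$ can be solved in time $S^{O(\log n)}$.*

**Proof.** For $k=1,\dots,n-1$, run Algorithm 1 from $s$ to $t$ with all lists equal to $\mathcal P$, and keep the cheapest output. Correctness follows from Lemma 1. A call with $k$ lists makes at most $(k|\mathcal P|+1)^2$ recursive calls, each with fewer than $k/2$ lists. Its remaining work is polynomial. □

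The lists may also be any pool of columns. The output then costs no more than the best admissible light-path formed from that pool.

## 3. Insights to Problem Complexity

We now examine whether Theorem 1 could use less reach or less time. All instances in this section have $w_i\in\{0,\infty\}$. They are built from a 3-SAT formula $\varphi$ with variables $\xi_1,\dots,\xi_\nu$ and clauses $K_1,\dots,K_\gamma$. We assume that every variable occurs and that no clause repeats a variable. Each reduction has two properties:

- If $\varphi$ is satisfiable, then $\mathrm{OPT}=0$.
- If an admissible $\theta$-feasible light-path of finite cost exists, then $\varphi$ is satisfiable.

An algorithm for $\mathrm{SD}(\theta)$ therefore decides $\varphi$.

### 3.1. Smaller Extra Reach

**Theorem 2.** *For every fixed $0\le\theta<1$, $\mathrm{SD}(\theta)$ is NP-hard in undirected networks with two modulation levels, even if $|\mathcal P|=O(n)$.*

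**Proof.** Fix a rational $\delta$ with $0<\delta<1-\theta$, and construct the following instance.

- The modulation levels have $\Delta^1=1$, $v(1)=2$, $\Delta^2=\delta$, and $v(2)=1$.
- A *long* link has length 1 and capacity 2. A *short* link has length 0 and capacity 2. A *thin* link has length $\delta/2$ and capacity 1.
- There are sites $u_0=s,u_1,\dots,u_\nu$. For each value of $\xi_i$, a *lane* leads from $u_{i-1}$ to a node $z_i$. One short link joins $z_i$ to $u_i$.
- A lane has one *cell* for each literal occurrence that its value makes false, and ends with a long link into $z_i$. A cell consists of a long link from the preceding site to a new node $x$, followed by short links $xy$ and $yr$ to new nodes $y$ and $r$. The node $r$ is a site.
- There are sites $q_0=u_\nu,q_1,\dots,q_\gamma=t$. Each cell that belongs to clause $K_j$ has thin links $q_{j-1}x$ and $yq_j$.

Sites have cost zero, and all other nodes have infinite cost. Degrees are bounded and a $0$-feasible segment has $O(1/\delta)$ links, so $|\mathcal P|=O(n)$.

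Given a satisfying assignment, follow its lanes at level 1, regenerating at every site. Then cross each clause at level 2 along $q_{j-1},x,y,q_j$, using the cell of a true literal. This cell lies on an unused lane, so $\mathrm{OPT}=0$.

Conversely, take an admissible $\theta$-feasible light-path of finite cost. By splitting segments and deleting closed runs, we may assume that it visits each site at most once, and only as the end of a segment. A segment with a long link must use level 1, since $\delta+\theta<1$. It therefore contains no thin link and saturates all its links. It contains no second long link, since $1+\theta<2$.

Consequently, a light-path that takes a long link forward along a lane of $\xi_i$ must follow the rest of that lane and then $z_iu_i$. Starting from $s$, our light-path thus traverses one lane of each variable and saturates these lanes and all links $z_iu_i$. The lanes define an assignment.

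We claim that no long link is used after $q_0$. The first segment to use one would have to start at the site $r$ of a cell, because the links at the sites $q_j$ are thin or saturated. The light-path entered $r$ through $yr$, which no longer has two free slots. So the segment leaves $r$ forward, and the light-path is forced into a saturated link $z_iu_i$, a contradiction.

Without the long links, the links $xy$ of the cells of $K_j$ separate $q_0$ from $t$. One of them must lie on an unused lane, and its literal is true. Hence every clause is satisfied. □

The case $\theta=0$ shows that Theorem 3 of Yıldız and Karaşan (2017) cannot hold as stated unless P = NP.

### 3.2. Running Time in Directed Networks

The exponential time hypothesis (ETH) implies that 3-SAT with $\nu$ variables and $O(\nu)$ clauses has no $2^{o(\nu)}$ algorithm (Impagliazzo et al. 2001).

With doubled reach, a light-path can jump from a variable directly to a clause and skip the clauses in between. Such a jump exhausts its reach, however, so it cannot jump again before regenerating. We use this to force a choice for a whole group of variables, and then present the formula again.

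**Theorem 3.** *Consider directed networks with one modulation level and with $\mathcal P$ listed in the input.*

*(a) For every fixed $0\le\theta<2$, $\mathrm{SD}(\theta)$ has no algorithm with running time $S^{o(\log S/\log\log S)}$, unless ETH fails.*

*(b) For every fixed $0\le\theta<1$, $\mathrm{SD}(\theta)$ is NP-hard.*

**Proof.** We first prove (a). Let $\Delta^1=v(1)=1$, and give every arc capacity 1. Fix a rational $\varepsilon\in(0,1/2]$ with $3(1-\varepsilon)>1+\theta$.

*Stages.* The sites are $r_0=s,r_1,\dots,r_T=t$, all of cost zero. *Stage* $x$ leads from $r_{x-1}$ to $r_x$ and consists of an *entrance*, a *main arc*, and an *exit*, in series. A stage may *test* one clause and may *set* some variables.

- If it tests a clause, its entrance consists of parallel *test lanes* of three arcs each, one per literal. Otherwise its entrance is a single arc.
- If it sets variables, its exit is a series of *switches*, one per variable. A switch consists of two parallel *value lanes*, true and false, followed by one arc called its *gate*. Otherwise its exit is a single arc.
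- A testing stage is assigned an *owner* for each variable, which is an earlier stage that sets that variable. The middle arc of the test lane of a literal is also an arc of the owner's value lane that makes the literal false. We call this shared arc a *crossing*.
- The crossings on a value lane are node-disjoint and interior to it. They occur in **decreasing** order of their testing stages. There are no other overlaps.

Arcs that leave a site have length $\varepsilon$, main arcs have length $1-\varepsilon$, and all other arcs have length zero. A $\theta$-feasible segment thus has at most two main arcs.

*Blocks.* Partition the variables into groups $X_1,\dots,X_k$ of size at most $\lceil\nu/k\rceil$. A *block of depth $d$* is a run of consecutive stages. It comes with earlier stages, its *external owners*, that set $X_1,\dots,X_d$.

A block of depth $k$ consists of stages $y_1,\dots,y_\gamma$. Stage $y_j$ tests $K_j$ against the external owners and sets nothing.

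A block of depth $d<k$ begins with one *selector* for each variable of $X_{d+1}\cup\dots\cup X_k$. A selector sets that one variable and tests nothing. The selectors are followed by
$$y_1,\ D_1,\ y_2,\ D_2,\ \dots,\ y_\gamma,\ D_\gamma .$$
Stage $y_j$ tests $K_j$ against the external owners and the selectors, and it sets $X_{d+1}$. Each $D_j$ is a block of depth $d+1$. It inherits the external owners for $X_1,\dots,X_d$ and has $y_j$ as its external owner for $X_{d+1}$.

The selectors and the stages $y_j$ are the *principal* stages of a block. The whole network is one block of depth 0.

*Satisfiable formulas.* In every exit, follow the lanes of one fixed satisfying assignment. In every test, use the lane of a true literal. Each stage then gives a segment of length 1, and these segments are arc-disjoint. Hence $\mathrm{OPT}=0$.

*Steps and leaps.* Conversely, an admissible $\theta$-feasible light-path of finite cost gives a walk from $s$ to $t$ that repeats no arc and has at most two main arcs between consecutive visits to sites. At any moment, let the *front* $F$ be the largest stage whose main arc has been traversed. Initially $F=0$.

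The exit of stage $x$ can be entered only through the main arc of $x$ or from a site $r_{y-1}$ with $y>x$. The site $r_x$ can be entered only from the exit of $x$. By induction along the walk,
$$\text{whenever the walk is at } r_x \text{ or in the exit of } x,\quad x\le F. \tag{1}$$

Suppose that the front increases to $y$. The walk may have come from $r_{y-1}$ straight through the entrance of $y$. Then the previous front was $y-1$ by (1), and we call the increase a *step*.

Otherwise the walk came along a value lane of an owner $x$ of $y$. It did not join this lane at a preceding crossing. Such a crossing belongs to a stage $y'>y$, and a visit to $r_{y'-1}$ would contradict (1). So the walk entered the lane at its start, directly after the main arc or a gate of $x$. We call this a *leap from $x$*. By (1), $x$ is at most the previous front.

Call a stage *committed* once the walk has traversed its main arc and, directly afterward, its whole exit. A committed stage assigns values to its variables. No later leap from it is possible, because its main arc and gates have been used.

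Call a block with first stage $a$ and last stage $b$ *crossed* if

1. at some moment $F=a-1$ and all its external owners are committed, and
2. the front later takes the value $b$.

The whole network is crossed, by (1). It now suffices to prove the following claim.

*Claim. If a block is crossed, then $\varphi$ is satisfiable or one of its blocks $D_j$ is crossed.*

After the moment in condition 1, no leap comes from an external owner. Hence a leap to $y_j$ comes from a selector, and a leap into $D_j$ comes from $y_j$ or from within $D_j$. There are no leaps to selectors. In particular, the front can move into $D_j$ only if it is already at least $y_j$. Together with condition 2, this gives
$$\text{for each principal } y,\ \text{the first value of } F \text{ that is at least } y \text{ is principal.} \tag{2}$$

*Case 1: The front leaps to some $y_j$.* Take the largest such $j$. The leap comes from a selector, so the depth is less than $k$. A selector has only one switch. The walk has therefore traversed the main arcs of the selector and of $y_j$ with no site in between.

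Leaving the exit of $y_j$ at a crossing would lead directly to a third main arc. So the walk traverses the whole exit, and $y_j$ becomes committed while $F=y_j$. This is condition 1 for $D_j$.

If $j=\gamma$, condition 2 for $D_j$ is inherited from the enclosing block. If $j<\gamma$, then (2) and the choice of $j$ show that the front first passes beyond $D_j$ by a step. Just before that step it equals the last stage of $D_j$. In both cases $D_j$ is crossed.

*Case 2: The front leaps to no $y_j$.* By (2), it reaches every principal stage by a step. After the main arc of a selector, leaving the exit at a crossing would be a leap to some $y_j$. So all selectors are committed before $y_1$ is reached. Together with the external owners, they assign a value to every variable.

The step to $y_j$ traverses a test lane of $K_j$. Its crossing had not been used before, so its literal is true under this assignment. Thus $\varphi$ is satisfiable, and the claim follows.

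*Size.* The number of stages is $T\le(k+1)(\nu+\gamma)\gamma^k$, and there are $O(T\nu)$ arcs. A $0$-feasible segment has at most $1/\varepsilon$ arcs of positive length. An exit can be entered only through such an arc, so a path of length zero meets at most one exit. That path is determined by its first and last arcs and at most $\lceil\nu/k\rceil$ choices of lanes.

For $\gamma=O(\nu)$ and $k=\lceil\sqrt{\nu/\log\nu}\,\rceil$, we obtain
$$S\le\bigl(T\nu\,2^{\nu/k}\bigr)^{O(1)}=2^{O(k\log\nu+\nu/k)}=2^{O(\sqrt{\nu\log\nu})}.$$
The instance can be written down within the same bound. A running time of $S^{o(\log S/\log\log S)}$ would then be $2^{o(\nu)}$, which proves (a).

For (b), choose $\varepsilon$ with $2(1-\varepsilon)>1+\theta$. Use only $\nu$ selectors, followed by $\gamma$ stages that test the clauses against them. Now $S$ is polynomial in the size of $\varphi$. A leap would place two main arcs in one segment, which is impossible, so the argument of Case 2 applies. □

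## 4. Undirected Networks with Many Path-Segments

Theorem 1 is of little use when $\mathcal P$ is exponentially large. For undirected networks, the routing question can be treated without listing $\mathcal P$. Let $R$ be the set of sites, which includes $s$ and $t$.

**Theorem 4.** *Given an undirected instance with $\mathrm{OPT}<\infty$, one can find an admissible light-path from $s$ to $t$ that regenerates only in $R$ and whose segments have length $O(\Delta^1\log|R|)$. The running time is polynomial in the size of the instance without $\mathcal P$.*

We work in multigraphs. A *trail* is a walk that repeats no link. The visits of a trail to $R$ cut it into *gaps*. For a trail with specified ends, the first and last gaps are its *end gaps*, possibly of length zero, and the others are its *inner gaps*. A closed trail without specified ends is cut cyclically.

The first lemma finds a closed trail with short gaps. The second controls the effect of contracting such trails repeatedly.

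**Lemma 2.** *Suppose that $R\ne\emptyset$ and that each $r\in R$ has two link-disjoint paths to $R\setminus\{r\}$ of total length at most $\Lambda$. Then one can find in polynomial time a closed trail that visits at least two nodes of $R$, visits none of them twice, and has gaps of length at most $21\Lambda$.*

**Proof.** Subdivide every link, and call the two paths of $r$ its *arms*. Let $U_r$ consist of $r$ and all nodes on closed trails through $r$ of length at most $4\Lambda$. The arms and the sets $U_r$ can be computed by minimum cost flows of value two.

Suppose that $U_r$ meets $U_{r'}$ for some $r'\ne r$. Then two closed trails form a 2-edge-connected subgraph of length at most $8\Lambda$ that contains $r$ and $r'$. This subgraph contains a closed trail through both. If that trail visits a node of $R$ twice, split it there and keep a part that still visits two nodes of $R$. Repeating this gives the required trail.

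We may therefore assume that the sets $U_r$ are disjoint. They are also nonadjacent, because a subdivision node in $U_r$ has both neighbors in $U_r$.

On each arm of $r$, find the first node in another set $U_{r'}$ and the last node of $U_r$ before it. The nonempty subpath strictly between them is a *stub*. Let $Z$ be the union of all stubs, and choose a maximal family of node-disjoint stubs. Every node of $Z$ is within distance $\Lambda$ in $Z$ of this family. A shortest path forest thus partitions the nodes of $Z$ into connected *clusters*, one per chosen stub, each of diameter at most $3\Lambda$.

Form a bipartite graph on the sets $U_r$ and the clusters, joining two of them when a link of an arm does. Every cluster has two distinct neighbors, through its chosen stub.

Every $U_r$ also has two distinct neighbors. Otherwise, the first nodes of its two stubs lie in the same cluster. A path of length at most $3\Lambda$ then joins the two arms while avoiding $U_r$. Take a minimal subpath from one arm to the other. Together with initial parts of the arms, it forms a closed trail through $r$ of length at most $4\Lambda$ that leaves $U_r$, a contradiction.

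The bipartite graph therefore has a cycle. Follow it, crossing each cluster by a path of length at most $3\Lambda$. In each $U_r$, the nodes of entry and departure lie on two closed trails through $r$. Their union is 2-edge-connected and has length at most $8\Lambda$. By Menger's theorem, it contains link-disjoint paths from $r$ to the two nodes, and we use these paths. Each gap has length at most $(8+1+3+1+8)\Lambda$. □

Put $\Gamma=42\Delta^1$ and $a_k=3k\Gamma$.

**Definition 2.** A subgraph is a *blossom of rank $k$* if any two of its nodes, possibly equal, are joined within it

- (B1) by a trail that visits $R$, with end gaps at most $a_k+\Gamma$ and inner gaps at most $2a_k$; and
- (B2) either by a path of length at most $\Gamma$, or by a trail as in (B1) with end gaps at most $a_k$.

A single node of $R$ is a blossom of rank 0. A blossom of rank $k$ also has every larger rank.

**Lemma 3.** *Let $B_0,B_1,\dots,B_q$, with $q\ge1$, be node-disjoint blossoms, where $B_0$ has rank $k$ and the others have rank $k-1$. Suppose that they are joined in cyclic order by link-disjoint trails of length at most $\Gamma$ that use no link of a blossom. Then the union of the blossoms and these trails is a blossom of rank $k$.*

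**Proof.** Call the joining trails *connectors*. Call the sequence of connectors and blossoms $B_1,\dots,B_q$ the *ear*, and fix a position on the ear for each node outside $B_0$.

Consider a portion of the ear that meets some $B_i$ with $i\ge1$. Crossing each blossom by (B1) realizes it as a trail that visits $R$. This trail has inner gaps at most $2a_k$ and end gaps at most $a_{k-1}+2\Gamma=a_k-\Gamma$. Any other portion of the ear has length at most $\Gamma$.

Let $x,y$ be two nodes of the union. If both lie in $B_0$, there is nothing to prove. Three cases remain.

- *Case 1: Both lie on the ear, not on the same connector.* The portion between them meets a blossom and gives (B1) and (B2).
- *Case 2: $x$ lies on the ear and $y\in B_0$.* Follow the ear from $x$ to $B_0$ in a direction that meets some $B_i$ with $i\ge1$. Continue to $y$ by (B2) in $B_0$. If this adds a short path, the last gap is at most $a_k$. Otherwise the new inner gap is at most $2a_k-\Gamma$, and the last gap is again at most $a_k$. Both properties follow.
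- *Case 3: Both lie on the same connector.* The connector gives (B2). For (B1), go the other way around the cycle and cross $B_0$ by (B2). This uses two portions of the ear, at least one of which meets some $B_i$ with $i\ge1$. The new inner gaps are at most $2a_k-\Gamma$. An end gap is at most $(a_k-\Gamma)+2\Gamma$ if $B_0$ is crossed by a short path, and at most $a_k+\Gamma$ otherwise. □

**Proof of Theorem 4.** Let $v_0=\min_m v(m)$, and replace each link $e$ by $\min\{n,\lfloor C(e)/v_0\rfloor\}$ parallel copies. An optimal light-path gives a trail from $s$ to $t$ with gaps at most $\Delta^1$. Conversely, any trail from $s$ to $t$ gives an admissible light-path: shorten its gaps to simple paths, delete closed runs, and use the level that occupies $v_0$ slots. It suffices to find a trail with short gaps.

Add a link $e^*=\{s,t\}$ of length zero. We maintain node-disjoint blossoms, initially the single nodes of $R$. A blossom that contains $\rho$ nodes of $R$ will have rank $\lfloor\log_2\rho\rfloor$. Let $H$ be the current graph with each blossom contracted to a site and loops removed.

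As long as $s$ and $t$ lie in different blossoms, we maintain that $H$ has a closed trail through $e^*$ with gaps at most $\Delta^1$. We call this trail the *witness*; the algorithm need not know it. Repeat the following.

1. If $s$ and $t$ lie in one blossom, return the trail given by (B1).
2. Otherwise, if some site of $H$ lacks two link-disjoint paths to the other sites of total length at most $2\Delta^1$, delete that site and its blossom.
3. Otherwise, apply Lemma 2 to $H$ with $\Lambda=2\Delta^1$, obtaining a closed trail with gaps at most $\Gamma$. If it contains $e^*$, remove $e^*$, expand the blossoms by (B1), and return the resulting trail from $s$ to $t$. If it does not, merge the trail and its blossoms into one blossom.

The witness visits at least two distinct sites. For any site it visits, the gaps before and after a maximal run of visits to that site contain the two paths sought in Step 2. Hence a deleted site is not on the witness. Contraction also preserves the witness.

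For a merge, let $B_0$ be the blossom with the most nodes of $R$. Every other blossom holds at most half of the nodes of $R$ in the union, so Lemma 3 gives the required rank.

Every round that does not return reduces the number of sites, so there are at most $|R|$ rounds. With $K=\lfloor\log_2|R|\rfloor$, the returned trail has gaps at most
$$2(a_K+\Gamma)+\Gamma=126(2K+1)\Delta^1. \qquad\square$$

## 5. Conclusions

Link capacities make RLP-FON difficult even for one demand. When the path-segments are listed, adding $\Delta^1$ to every reach suffices to match the optimal cost in quasi-polynomial time, while any fixed smaller fraction of $\Delta^1$ leaves the problem NP-hard. In directed networks with one modulation level, the problem with doubled reach is of intermediate complexity under ETH: it is neither polynomially solvable nor NP-hard.

Several questions remain open. Our running time lower bound applies only to directed networks and to $\theta<2$, so polynomial algorithms may exist outside that range. For undirected networks with one modulation level, we have not shown that the threshold is as large as $\theta=1$. Finally, Theorem 4 gives no guarantee on cost, and we do not know whether its logarithm can be replaced by a constant.
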